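# Few Hubs Suffice: An Approximation Scheme for Virtual Private Networks with Tree Demands

Claude

*Autonomous unpublished manuscript*

In the *virtual private network* problem with *tree demands*, the terminals are the leaves of a capacitated tree. One buys capacity in an undirected graph, at linear cost, so that one fixed path per terminal pair supports every traffic matrix that fits into the tree. Olver and Shepherd gave a constant factor approximation for the symmetric version. They conjectured that it is optimal to use one hub for each node of the tree.

We prove that $h(\varepsilon)$ hubs per node come within a factor $1+\varepsilon$ of the optimum, whatever the graph and whatever the depth, degrees and capacities of the tree. This gives a deterministic polynomial-time approximation scheme. The constant $h(\varepsilon)$ is computable but enormous.

The scheme extends to terminals that only send or only receive, provided that some feasible traffic matrix uses a fixed fraction of every terminal's bound. Without that assumption the extension is **APX**-hard. The special case of a star is an approximation scheme for balanced VPN, which answers a question of Grandoni, Rothvoß and Sanità.

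*Key words:* approximation schemes; robust network design; virtual private network; tree demands; hierarchical hubbing.

## 1. Introduction.

A network usually has to be built before its traffic is known. In *robust network design* one therefore fixes a path for each pair of terminals, and reserves enough capacity for a whole family of traffic matrices. The best studied family is the *hose model* [4, 9], which bounds the total traffic of each terminal.

The hose model cannot express that most traffic stays within a site or a region. Olver and Shepherd [17] proposed to bound in addition the traffic crossing the boundary of each group in a hierarchy. Equivalently, the terminals are the leaves of a capacitated *demand tree*, and a traffic matrix is feasible if it can be routed in that tree. The hose model is the case of a star. We call the resulting problem tVPN.

An instance is *symmetric* if any two terminals may communicate, as in [17]. We also allow pure senders and pure receivers, so that tVPN contains the asymmetric VPN problem of [12]. An instance is *$\alpha$-balanced* if some feasible traffic matrix uses at least a $1/\alpha$ fraction of the bound of every terminal. Section 2 has the formal definitions.

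### 1.1 Our Results.

For every fixed $\alpha\ge 1$ and $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximate solution to any $\alpha$-balanced instance of tVPN in deterministic polynomial time (Theorem 6.2).

**1.1.1 Symmetric Tree Demands.** A symmetric instance becomes 1-balanced once its unusable capacity is removed. So symmetric tVPN has a polynomial-time approximation scheme (PTAS), with no further assumption.

The algorithm rests on a structure theorem. A *hierarchical hubbing* places one hub in the graph for each node of the demand tree, and routes each pair through the hubs on its tree path. The *generalized VPN conjecture* [16, 17] says that some such routing is optimal. We define *$h$-hubbings*, which have up to $h$ hubs per node. We show that they are $(1+\varepsilon)$-optimal for an $h$ that depends only on $\varepsilon$ and $\alpha$ (Theorem 6.1). We neither use nor settle the exact conjecture.

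**1.1.2 Senders and Receivers.** Let $\mathcal S\le\mathcal R$ be the total outgoing and ingoing bounds of an asymmetric VPN instance. Such an instance is a $(\mathcal R/\mathcal S)$-balanced star. Hence there is a PTAS whenever $\mathcal R=O(\mathcal S)$. For $\mathcal R=\mathcal S$ this was left open in [12, Remark 5.1].

That case is **NP**-hard [12], and the problem without any balance condition is **APX**-hard [13]. So, unless $\mathbf P=\mathbf{NP}$, neither $\varepsilon$ nor $\alpha$ can be removed from Theorem 6.2.

**Table 1** Approximation factors, for linear costs and fixed $\alpha$ and $\varepsilon$.

| Problem | This paper | Prior work |
|---|---|---|
| symmetric tVPN | $1+\varepsilon$ | $O(1)$ [15, 17] |
| $\alpha$-balanced tVPN with senders and receivers | $1+\varepsilon$ | $O(\log n)$, via [7] |
| VPN with $\mathcal R=\mathcal S$ | $1+\varepsilon$ | $2$ [5] |
| VPN with $\mathcal R\le\alpha\mathcal S$ | $1+\varepsilon$ | $2+\varepsilon$ [12] |

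**1.1.3 The Approach.** In [12], Kőnig's theorem turns the capacity of an edge into a vertex cover. We read the corresponding dual solutions the other way round: each edge of the demand tree owns a fractional part of the graph, and the owners on a tree path must jointly own a path in the graph.

The two-hub rerouting of [12] lets us cut the demand tree into pieces of bounded depth. Within a piece, two random terminals almost never meet outside a region that is covered by a bounded number of small balls. We sort the subtrees into boundedly many types, according to how they use these regions, and let all subtrees of a type imitate one representative.

The main obstacle is that two imitations of the *same* representative must be able to communicate. Their paths may change owner arbitrarily often, so they cannot be repaired one change at a time. We overcome this with a Ramsey argument that merges many copies of a solution into one.

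### 1.2 Related Work.

**1.2.1 The Hose Model.** For a symmetric star a single hub is optimal, by the VPN theorem of Goyal, Olver and Shepherd [10]. For asymmetric stars, a $(1+\mathcal R/\mathcal S)$-approximation is given in [5], and a $(2+\varepsilon\mathcal R/\mathcal S)$-approximation in [12]. The latter applies an approximation scheme for a special case of rent-or-buy [6], after a reduction that loses a factor 2. Dual weights on the terminals also appear in [14].

**1.2.2 Tree Demands.** The closest earlier work is [17]. It computes the best placement of one hub per node by dynamic programming, and proves a constant approximation factor. The best constant that we know of in the literature is 2; see [15, 16]. The same paper shows that general traffic polytopes admit no constant factor, under a standard complexity assumption. Olver [16] studies hierarchical hubbings further. Bosman and Olver [3] solve some other generalizations of the hose model exactly.

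**1.2.3 Borrowed Tools.** We use shifting in the style of Baker [2], and a gap between two thresholds as in the strong regularity lemma [1]. We use the finite Ramsey theorem and its product version [11]. Lemma 4.1 is proved by compactness, in the spirit of Gołąb's semicontinuity theorem (see [8]).

### 1.3 Organization.

Section 2 defines the problem and its dual form. Section 3 introduces $h$-hubbings and the algorithm. Section 4 proves the merging lemma. Section 5 treats demand trees of bounded depth, and Section 6 general ones.

## 2. Preliminaries.

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The graph has *vertices* and *edges*, while the demand tree has *nodes* and *hoses*. The set of hoses between nodes $a$ and $b$ is $\mathcal T[a,b]$.

> **Tree-Demand Virtual Private Network (tVPN).** We are given a connected undirected graph $G=(V,E)$ on $n$ vertices, with weights $w:E\to\mathbb Q_{>0}$, and a tree $\mathcal T$ whose hoses have capacities $c_e\in\mathbb Q_{>0}$. Each leaf, or *terminal*, has a location in $V$ and a role: sender, receiver, or both. Two terminals are *compatible* if one can send and the other can receive.
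>
> A traffic matrix assigns a value $T_{ab}\ge0$ to each unordered pair of distinct compatible terminals. It is *feasible* if, for each hose $e$, the *load* $\sum_{\{a,b\}:\,e\in\mathcal T[a,b]}T_{ab}$ is at most $c_e$.
>
> We must choose a path $P_{ab}$ between the locations of each such pair, and capacities $x$ with $\sum_{P_{ab}\ni f}T_{ab}\le x_f$ for all edges $f$ and all feasible $T$. The cost $\sum_f w(f)x_f$ is to be minimized.

We denote the optimum by $OPT$. The instance is *symmetric* if every terminal has both roles. It is *$\alpha$-balanced* if some feasible $T$ puts load at least $c_e/\alpha$ on every hose $e$ incident to a leaf.

**Lemma 2.1** *(a) A symmetric instance can be made 1-balanced in polynomial time, without changing its feasible traffic matrices. (b) An asymmetric VPN instance with $\mathcal R\ge\mathcal S$ is an $(\mathcal R/\mathcal S)$-balanced instance of tVPN.*

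*Proof.* (a) Replace each $c_e$ by the largest feasible load on $e$. At any internal node, each capacity is now at most the sum of the others. Represent hose $e$ by an interval of length $c_e$. At each internal node, lay the incident intervals around a circle and pair antipodal points. Paired points lie in different hoses. Following the pairings therefore decomposes all intervals into leaf-to-leaf paths, which saturate every hose.

(b) Take a star with a sender leaf for each positive outgoing bound $b_s^+$ and a receiver leaf for each positive ingoing bound $b_r^-$. Use $T_{sr}=b_s^+b_r^-/\mathcal R$. □

From now on an edge $f$ is a segment of length $w(f)$. We speak of the *points* of $G$, and write $d$ for their distance and $B(x,r)$ for closed balls.

A *density* is a piecewise constant function $y:G\to\mathbb R_{\ge0}$. We also view it as a measure, and its *mass* is $\|y\|=\int y$. Its *gap* between points $p$ and $q$ is the minimum of $\int_P(1-y)_+$ over the $p$–$q$ paths $P$. It *joins* $p$ and $q$ if the gap is zero.

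A *cover* assigns a density $y_e$ to each hose, so that $\sum_{e\in\mathcal T[a,b]}y_e$ joins the locations of any two compatible terminals $a,b$. Its cost is $\sum_e c_e\|y_e\|$.

**Lemma 2.2** *The minimum cost of a cover is $OPT$. Moreover, simple paths that witness a cover form a solution which costs no more than the cover.*

*Proof.* Fix the paths $P_{ab}$. By LP duality, the capacity needed on an edge $f$ is the minimum of $\sum_e c_ey_e(f)$ over all $y(f)\ge0$ such that $\sum_{e\in\mathcal T[a,b]}y_e(f)\ge1$ whenever $f\in P_{ab}$. Optimal dual solutions thus form a cover of the same cost as the solution. Conversely, averaging the densities of a cover over an edge gives a feasible dual solution for that edge. □

## 3. Hubbings.

A *link* is a pair of points, and its length is their distance. A *weighting* $z$ gives nonnegative weights to finitely many links. We set $\|z\|=\sum z(p,q)\,d(p,q)$, and say that $z$ *joins* two points if links of weight at least 1 connect them. Laying every link along a fixed shortest path turns a weighting into a density of the same mass. This map is linear and preserves joining.

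An *$h$-hubbing* consists of a set of *hubs*, each placed at a point of $G$. Several hubs may share a point. We require the following.

1. Each node and each hose of $\mathcal T$ has a *bag* of at most $h$ hubs. The nodes and hoses whose bags contain a given hub form a connected part of $\mathcal T$.
2. The bag of each terminal contains a designated hub at the terminal's location.
3. Each hose $e$ has a weighting $z_e$ of the pairs of hubs in its bag, with values in $\{0,\frac1h,\dots,1\}$.
4. For compatible terminals $a,b$, the pairs of hubs that have weight at least 1 in $\sum_{e\in\mathcal T[a,b]}z_e$ connect the designated hubs of $a$ and $b$.

The cost is $\sum_ec_e\|z_e\|$. A hierarchical hubbing is a 2-hubbing, in which each hose buys the link between the hubs of its two ends. An $h$-hubbing is also an $h'$-hubbing for every multiple $h'$ of $h$. Weights above 1 can always be lowered to 1, and we do so without comment.

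**Algorithm 1** tVPN algorithm.

(i) Take $h=h(\alpha,\varepsilon)$ from Theorem 6.1.

(ii) Compute a cheapest $h$-hubbing.

(iii) Route each pair along the links from condition 4, shortcut to a simple path, and reserve the least sufficient capacities by linear programming.

By Lemma 2.2, the output costs no more than the hubbing.

**Lemma 3.1** *For fixed $h$, a cheapest $h$-hubbing can be computed in polynomial time.*

*Proof.* We may place all hubs at vertices. Indeed, cut each edge at a uniformly random point, and move each hub on it to the endpoint on its side. No distance increases in expectation.

Root $\mathcal T$ at an internal node (a single hose is trivial), and process nodes and hoses bottom-up. Let $x$ be a node or hose with bag $B$, and let $a$ be a terminal below $x$. Let $z$ be the total weighting on the hoses from $a$ up to $x$. The *trace* of $a$ at $x$ consists of:

- the role of $a$;
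- the values $\min\{1,z\}$ on the pairs in $B$;
- the partition of $B$ and the designated hub of $a$ into the classes connected by pairs of $z$-weight at least 1.

Number the hubs of each bag. Then the number of possible traces depends only on $h$.

A hub that leaves the bags never returns. So the trace at the next element is determined by the current trace, the identification between the two bags, and the next weighting. Now let $a$ and $b$ lie below different children of a node. Any hub seen from both sides is in that node's bag. Hence their two traces decide whether condition 4 holds for them.

The state of the dynamic program consists of the positions of the hubs in the current bag and the *set* of traces that occur. At a node we add the children one at a time, and check each new trace against those of the earlier children. For fixed $h$ there are $O(n^h)$ states and $O(n^{2h})$ transitions per step. □

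## 4. Merging Copies.

The first lemma replaces a bounded number of approximate curves by a bounded set of links. The links are paid for by well separated regions. Its proof is in Appendix A.

**Lemma 4.1** *For all $m\in\mathbb N$ and $\varepsilon>0$ there is a computable $N$ with the following property. Let $x^\pi_t$, for $\pi\in[m]$ and $0\le t\le N$, be points of a metric space, and let $L_\pi\in[0,m]$ satisfy*

$$d(x_s^\pi,x_t^\pi)\le (L_\pi|s-t|+7m)/N\quad\text{for all }s,t.\tag{1}$$

*Then there is a partial map $\Phi$ from $[m]\times[N]$ to links between these points such that:*

*(a) indices mapped to different links belong to points at distance more than $10m/N$;*

*(b) for each $\pi$, some simple path $Q_\pi$ of links from $x_0^\pi$ to $x_N^\pi$ satisfies*

$$\sum_{e\in Q_\pi}\Big(d(e)-\frac{L_\pi}{N}\,|\{t:\Phi(\pi,t)=e\}|\Big)_+\le\varepsilon .$$

Let $O$ be a set of *owners*. A *request* $(p,q,A,B)$ consists of two points of $G$ and two multisets $A\neq\emptyset$ and $B$ of owners. A subscript $A$ denotes a sum over $A$, with multiplicity.

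**Lemma 4.2 (Merging)** *For all $m\in\mathbb N$ and $\varepsilon\in(0,1]$ there are computable $M$ and $h$ with the following property. Suppose each owner $o$ has densities $y_{o,1},\dots,y_{o,M}$ of mass at most $\lambda_o$. Suppose there are at most $m$ requests, and that each satisfies $\lambda_A+\lambda_B\le m$ and*

$$y_{A,i}+y_{B,j}\ \text{ joins } p \text{ and } q\quad\text{for all } i<j.$$

*Then there are weightings $z_o$ on a common set of at most $h$ points, with weights in $\frac1h\mathbb Z$ and $\|z_o\|\le\lambda_o+\varepsilon$, such that $z_A+z_B$ joins $p$ and $q$ for every request.*

*Proof.* Take $N$ from Lemma 4.1 for $m$ and $\varepsilon_1=\varepsilon/(4m)$. Put $\rho=m/N$ and $\sigma=\min\{\varepsilon_1,\rho\}/(2N)$.

Consider one request. For $i<j$, fix a simple $p$–$q$ path $P_{ij}$ on which $y_{A,i}+y_{B,j}\ge1$. Its length is at most $m$. Cut it into $N$ windows $W_t(i,j)$ of equal length, and let $P_{ij}(t)$ be the last point of the $t$-th window.

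Split the length of that window into $\int\min\{1,y_{A,i}\}$ and the remainder. Round the two parts down to multiples $a_t$ and $b_t$ of $\sigma$. On the window, $y_{A,i}$ has mass at least $a_t$ and $y_{B,j}$ has mass at least $b_t$. The length of the window is at most $a_t+b_t+2\sigma$.

For large $M$, Ramsey's theorem gives a set of more than $m/\sigma+2$ indices that is homogeneous in the following sense, for all requests and all $t$.

- The values $a_t$ and $b_t$ do not depend on the pair $i<j$.
- Whether $W_t(g,i)$ meets $W_t(g,j)$ does not depend on the triple $g<i<j$.
- Whether $W_t(g,j)$ meets $W_t(i,j)$ does not depend on the triple either.

Suppose $a_t>0$, and let $g$ be the first index of the set. Each window $W_t(g,\cdot)$ carries mass at least $\sigma$ of $y_{A,g}$, whose total mass is at most $m$. So two of these windows meet. The same argument applies to $b_t$ and the last index. Fix any triple $g<i<j$ in the set. By homogeneity,

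$$a_t>0\Rightarrow d(P_{gi}(t),P_{gj}(t))\le2\rho,\qquad b_t>0\Rightarrow d(P_{gj}(t),P_{ij}(t))\le2\rho.\tag{2}$$

We now splice two paths so that only copy $i$ is used. Let $x_0=p$. For $t\ge1$, let $x_t=P_{ij}(t)$ if $a_t>0$, and $x_t=P_{gi}(t)$ otherwise. Then $x_N=q$. Let $L$ be the larger of the lengths of $P_{ij}$ and $P_{gi}$.

We check (1). If $a_t=b_t=0$ for some $t$, then $L\le\rho$ and (1) is clear. It is also clear for two points on the same one of the two paths. Otherwise, between their indices lie adjacent $s,t$ with $a_s>0$ and $a_t=0$, so that $b_t>0$. Walking along

$$P_{ij}(s),\ P_{ij}(t),\ P_{gj}(t),\ P_{gj}(s),\ P_{gi}(s),\ P_{gi}(t)$$

changes paths at a cost of at most $7\rho$, by (2). One such change suffices, and (1) follows.

Next, $B(x_t,5\rho)$ contains $W_t(i,j)$ if $a_t>0$. It contains $W_t(g,i)$ if $b_t>0$; when both values are positive, this uses (2). On these two windows, $y_{A,i}$ and $y_{B,i}$ have mass at least $a_t$ and $b_t$, respectively.

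Apply Lemma 4.1 to the sequences of all requests. For a link $e$, let $U_e$ be the union of the balls $B(x_t^\pi,5\rho)$ with $\Phi(\pi,t)=e$. By (a), these sets are disjoint. For each link $e$ on some $Q_\pi$, define

$$z_o(e)=y_{o,i}(U_e)/d(e).$$

Then $\|z_o\|\le\lambda_o$. The windows of one path do not overlap, so for request $\pi$,

$$d(e)\,(z_A+z_B)(e)\ \ge\sum_{t:\Phi(\pi,t)=e}(a_t+b_t)\ \ge\ \Big(\frac{L_\pi}N-2\sigma\Big)\,|\{t:\Phi(\pi,t)=e\}|.$$

By (b), one owner in $A$ can raise $z_A+z_B$ to 1 along $Q_\pi$ at cost at most $\varepsilon_1+2\sigma N\le2\varepsilon_1$. Over all requests, this costs any owner at most $\varepsilon/2$.

At most $m(N+1)$ points are involved, and by (b) the links used have length at most $m+1$. For large $h$, rounding the weights up to multiples of $1/h$ therefore costs at most another $\varepsilon/2$. □

## 5. Demand Trees of Bounded Depth.

In this section $\mathcal T$ is rooted and all its leaves have depth $D$. We write $u\preceq v$ if $v$ is $u$ or an ancestor of $u$. A hose is named after its lower node.

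We are given a cover $y$ with $\|y_u\|\le1$ for all $u$, and we put $y_{\rm root}=0$. We are also given a positive probability distribution $\mu$ on the leaves. Some leaf $o$ has both roles and $\mu(o)\ge1/2$. Let $\mu_v$ be $\mu$ conditioned on the leaves below $v$.

We look for a hubbing that costs little more than $y$ along the path from a $\mu$-random leaf to the root. The notation $O(\cdot)$ hides factors that depend only on $D$.

Fix a small $\gamma>0$. A threshold $\delta$ is chosen in Lemma 5.1, and *bounded* means bounded by a computable function of $D,\gamma,\delta$. Three further parameters $\theta,\beta,\delta'\in(0,1)$ will be fixed, in this order, as functions of $D,\gamma,\delta$.

Along the way we *discard* leaves of total measure $O(\gamma)$, and we reconnect them at the end. Discarding never changes $\mu$. A node is *alive* if some leaf below it has not been discarded.

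### 5.1 Zones.

For a leaf $a$, let $Y_a$ be the measure $\sum_{u\succeq a}y_u$ plus a unit atom at the location of $a$. Its mass is at most $D+1$. For an internal node $v$, let

$$\nu_v=\sum_{u\succeq v}E_{a\sim\mu_u}[Y_a].$$

Then $\nu_v$ has mass $O(1)$, dominates $y_v$, and grows as $v$ moves down. Given a radius $R$ and thresholds $\delta'<\delta$, define

$$\begin{aligned}
\mathrm{Pop}_v&=\{x:\nu_v(B(x,R))\ge\delta\},\\
\mathrm{Mid}_v&=\{x:\delta'\le\nu_v(B(x,R))<\delta\},\\
\mathrm{Shell}_v&=\{x:R<d(x,\mathrm{Pop}_v)\le(D+2)R\}.
\end{aligned}$$

For a family of sets $S=(S_v)$, write $\langle S\rangle=E_{a\sim\mu}\sum_{v\succ a}Y_a(S_v)$.

**Lemma 5.1** *Let $F$ be any function with $0<F(\delta)<\delta$. One can choose $R\le\gamma$ and $\delta$ such that, with $\delta'=F(\delta)$,*

$$\langle\mathrm{Shell}\rangle\le\gamma\qquad\text{and}\qquad\langle\mathrm{Mid}\rangle\le\gamma R.$$

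*Here $R$ comes from a finite list that depends only on $D,\gamma$, and $\delta$ from one that depends only on $D,\gamma,F$.*

*Proof.* If several families are disjoint at every $v$, their values $\langle\cdot\rangle$ sum to at most $D(D+1)$. Let $J=\lceil D(D+1)/\gamma\rceil$ and $R_l=\gamma(D+2)^{-l}$ for $l\in[J]$. Let $\delta_1=1$ and $\delta_{s+1}=F(\delta_s)$.

For a fixed radius, the sets $\mathrm{Mid}_v$ given by the pairs $(\delta_s,\delta_{s+1})$ are disjoint. So some $s\le\lceil J^2/R_J\rceil$ has $\langle\mathrm{Mid}\rangle\le\gamma R_J$ for all $J$ radii at once. Fix $\delta=\delta_s$.

The set $\mathrm{Pop}_v$ shrinks with the radius. So the shells for $R_1,\dots,R_J$ are disjoint, and one of them has $\langle\mathrm{Shell}\rangle\le\gamma$. □

Discard every leaf with $\sum_{v\succ a}Y_a(\mathrm{Mid}_v)\ge R/4$. These leaves have measure at most $4\gamma$. Call the others *regular*.

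Let $\xi\in(0,1)$. The *zone* of an internal node $v$ of depth $j$ is

$$Z_v=\{x:d(x,\mathrm{Pop}_v)\le(2+j+\xi)R\}.$$

The zone of a leaf is all of $G$. Each zone lies in the interior of the zones of the children. The *layer* of $v$ is $Z_v$ minus the zone of its parent, if it has one.

For almost every $\xi$, each boundary $\partial Z_v$ is finite, avoids all vertices and discontinuities, and is crossed by any simple path that meets it between two vertices. Since $d(\cdot,\mathrm{Pop}_v)$ is 1-Lipschitz, for uniform $\xi$ every density $g$ satisfies

$$E_\xi\sum_{x\in\partial Z_v}g(x)\le\frac1R\int_{\mathrm{Shell}_v}g.\tag{3}$$

The *ports* of an internal node $v$ are a maximal subset of $\mathrm{Pop}_v$ with pairwise distances above $2R$. There are $O(1/\delta)$ of them, and we number them. Every point of $Z_v$ is within distance $(D+4)R$ of a port of $v$. A leaf has one port, at its location.

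For a hose $u$ and a node $v\succeq u$, let $y_u^v$ be the restriction of $y_u$ to the layer of $v$, plus the following *connectors*. Ties between ports or paths are broken by a fixed rule.

- Let $v'$ be $v$ or its parent, and let $x\in\partial Z_{v'}$. Add density $y_u(x)$ on a shortest path from $x$ to the nearest port of $v'$.
- Suppose $u$ is a leaf whose location lies in the layer of some $v'\succ u$, and $v\in\{u,v'\}$. Add density 1 on a shortest path from that location to the nearest port of $v'$.

Let $k_u$ be the total mass of the connectors of $u$. Then

$$\sum_{v\succeq u}\|y_u^v\|\le\|y_u\|+k_u.\tag{4}$$

### 5.2 Itineraries.

A *leg in layer $v$* is a pair of ports, each belonging to $v$ or to an ancestor of $v$. A leaf $a\preceq v$ *handles* this leg if $\sum_{a\preceq u\preceq v}y_u^v$ has gap at most $\theta$ between the two ports.

Let $a,b$ be leaves below an internal node $w$. We allow $a=b$, and $w$ need not be their lowest common ancestor. We *name* a port by its depth and its number. If it belongs to a node strictly below $w$, the name also includes its side, first or second, for $a$ or $b$.

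An *itinerary* for $(a,b)$ at $w$ is a sequence of legs from the port of $a$ to the port of $b$, in which consecutive legs agree on the name of their common port. Each leg must be of one of two kinds:

- a *private* leg, in a layer $v\prec w$, which is handled by the leaf on its side;
- a *shared* leg, in a layer $v\succeq w$, for which $\sum_{a\preceq u\prec w}y_u^v+\sum_{b\preceq u\prec w}y_u^v$ has gap at most $\theta$.

The *colour* of $(a,b)$ at $w$ is "none" if the two roles are incompatible. Otherwise it is "bad" if there is no itinerary. In the remaining case we fix an itinerary with no repeated name. The colour then lists its port names, and the kind, side and layer depth of each leg. The number of colours is bounded, independently of $\theta$.

Let $\beta_w$ be the probability that independent $a,b\sim\mu_w$ are both regular and have colour "bad" at $w$.

**Lemma 5.2** *For some $\xi$,*

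$$E_{a\sim\mu}\sum_{u\succeq a}k_u=O(\gamma)\qquad\text{and}\qquad E_{a\sim\mu}\sum_{w\succ a}\beta_w=O\Big(\frac{\delta'}{\theta R^2}\Big).$$

*Proof.* By Markov's inequality, it suffices to prove both bounds on average over $\xi$. Connectors have length $O(R)$. So by (3), the first average is $O(\langle\mathrm{Shell}\rangle+R)=O(\gamma)$.

Fix $w$, and let $a,b$ be regular leaves below $w$ with compatible roles. The density $\sum_{a\preceq u\prec w}y_u+\sum_{b\preceq u\prec w}y_u$ is at least 1 on some simple path $P$ between their locations. The length of $P$ is at most $2D$.

For $x\in P$, let $W(x)$ be the part of $P$ within path distance $R/4$ of $x$. Call $x$ an *$a$-point* if $Y_a(W(x))\ge R/4$, and define *$b$-points* likewise. Both sets are closed. They cover $P$, because $W(x)$ either has length $R/2$ or contains one of the two atoms. We claim:

$$\text{if $x$ is an $a$-point, } v\succ a \text{ and } d(x,\mathrm{Pop}_v)>R,\text{ then }\nu_v(B(x,3R/4))<\delta'.\tag{5}$$

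Indeed, $a$ is regular, so $W(x)$ contains a point $x'\notin\mathrm{Mid}_v$. Also $x'\notin\mathrm{Pop}_v$. Hence $\nu_v(B(x',R))<\delta'$, which gives (5). The same holds for $b$.

Define

$$I(a,b)=(Y_a\otimes Y_b)\big\{(x,x'):d(x,x')\le R/2,\ \nu_w(B(x,R/2))<\delta'\big\}.$$

Since $E_{b\sim\mu_w}[Y_b]\le\nu_w$, independent $a,b\sim\mu_w$ satisfy $E[I]\le(D+1)\delta'$. So $I<R^2/16$ except with probability $O(\delta'/R^2)$. Assume this inequality.

Let $P'$ be the set of points of $P$ at distance more than $R$ from $\mathrm{Pop}_w$. For $x\in P'$, (5) gives

$$Y_a(W(x))\cdot Y_b(W(x))\le I.\tag{6}$$

Hence no point of $P'$ is both an $a$-point and a $b$-point. Each component of $P'$ thus consists of $a$-points only or of $b$-points only.

Cut $P$ at the boundaries $\partial Z_v$ with $v\succeq w$. Cut the components of $a$-points also at the boundaries with $a\prec v\prec w$, and do likewise for $b$. Each piece lies in one layer, and adjacent pieces lie in the layers of a node and its parent.

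Extend each piece at both ends to ports, along the connectors. If the location of $a$ or $b$ is outside that leaf's own layer, add its unit connector as a first or last leg. This gives a sequence of legs from the port of $a$ to the port of $b$. The pieces inside $Z_w$ give shared legs of gap zero.

It remains to bound the gaps of the private legs. On the $a$-points of $P'$, let $g$ be the density of $Y_b$ plus

$$\sum_{a\prec u\prec w}y_u\cdot\mathbf 1[d(\cdot,\mathrm{Pop}_u)>R].$$

Define $g$ symmetrically on the $b$-points of $P'$, and let it be zero elsewhere. It does not depend on $\xi$.

A point in layer $v$ lies outside $Z_u$ for all $u\succ v$. So on a piece in layer $v$ on the side of $a$, we have $\sum_{a\preceq u\preceq v}y_u\ge1-g$. Including connectors, the private legs therefore have total gap at most $\int g$ plus $O(R)$ times the sum of $g$ over the cut points. By (3), this is $O(\int g)$ on average over $\xi$.

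Any subset of $P$ is covered by $O(1/R)$ windows $W(x)$ centred in that subset. Apply (6) to the first term of $g$. Apply (5) and $y_u\le\nu_u$ to the other terms. This gives

$$\int g=O\big(I/R^2+\delta'/R\big).$$

By Markov's inequality, the total gap exceeds $\theta$ with probability $O(\delta'/(\theta R^2))$ over $a,b,\xi$. If it does not, the legs form an itinerary. □

Fix such a $\xi$. Once $\theta$ and $\beta$ are known as functions of $D,\gamma,\delta$, we choose $F$ in Lemma 5.1 so small that the second bound is at most $\gamma\beta$.

Discard every leaf $a$ with $\sum_{u\succeq a}k_u>1$, and every leaf below a node with $\beta_w>\beta$. These leaves have measure $O(\gamma)$. By (4), every alive $u$ now has $\sum_v\|y_u^v\|\le2$.

### 5.3 Templates.

The *label* of an alive node $u$ lists the masses $\|y_u^v\|$ for $v\succeq u$, rounded up to multiples of $\gamma$. The label of a leaf also lists its role and all the legs it handles. Here layers are recorded by their depth, and ports by their depth and number.

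A *template* of height 0 is a leaf label. A template $\tau$ of height $k\ge1$ consists of:

- a label;
- a nonempty set of templates of height $k-1$, its *children*;
- a colour $\chi_\tau(p,q)$ other than "bad" for each ordered pair of leaves of $\tau$, including $p=q$.

Thus a template is a rooted tree whose nodes are again templates. The number of templates of height at most $D$ is bounded, say by $t$, and so are their sizes. These bounds do not depend on $\theta$.

An *$M$-realization* of $\tau$ at a node $v$ of the same height $k$ is defined recursively. First, $v$ has the label of $\tau$. Second, for each child $\sigma$ of $\tau$ and each $i\in[M]$, it specifies a child of $v$ together with an $M$-realization of $\sigma$ there. Repetitions are allowed.

In this way, a node $\omega$ at depth $l$ in $\tau$ and indices $i_1,\dots,i_l$ determine a node $\omega[i_1,\dots,i_l]$ of $\mathcal T$. The third requirement, for $k\ge1$, is that the colour of $(p[\mathbf i],q[\mathbf i'])$ at $v$ equals $\chi_\tau(p,q)$ whenever $\mathbf i<\mathbf i'$ in all $k$ coordinates.

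**Lemma 5.3** *There are bounded $M$, $h_0$ and $1/\theta$ with the following property. If $\tau$ has an $M$-realization at $v$, then the nodes $\omega$ of $\tau$ have weightings $z^v_\omega$, on a common set of at most $h_0$ points and with weights in $\frac1{h_0}\mathbb Z$, such that:*

*(a) $\|z_\omega^v\|$ exceeds the mass listed for layer $v$ in the label of $\omega$ by at most $O(\gamma)$;*

*(b) if the label of a leaf $p$ lists a leg in layer $v$, then $\sum_{p\preceq\sigma\preceq\tau}z_\sigma^v$ joins its ports;*

*(c) if $\chi_\omega(p,q)$ has a shared leg in layer $v$, then $\sum_{p\preceq\sigma\prec\omega}z_\sigma^v+\sum_{q\preceq\sigma\prec\omega}z_\sigma^v$ joins its ports.*

*Proof.* All ports in (b) and (c) belong to $v$ or its ancestors. So they are fixed points of $G$, independent of any indices.

Let $\tau$ have height $k$. Restrict coordinate $j$ of the realization to $[n_j]$, with sizes to be chosen below. We remove the coordinates one at a time, starting with the first.

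At stage $l\in\{0,\dots,k\}$, only the coordinates $j>l$ remain. An owner is a node of $\tau$ together with values of the remaining coordinates up to that node's depth. The requests are as follows.

- There is one for each leg in (b) and each vector of remaining indices.
- There is one for each leg in (c) and each pair $\mathbf i,\mathbf i'$ of such vectors that agree up to the depth of $\omega$ and satisfy $i_j<i'_j$ beyond it.

The owners of a request are those in the corresponding sums. In (c), the first sum is indexed by $\mathbf i$ and the second by $\mathbf i'$.

At stage 0, give the owner $(\omega,\mathbf i)$ the density $y^v_{\omega[\mathbf i]}$. By the definition of a realization, each request has gap at most $\theta$. Close each gap by adding density to one owner of the request.

To pass from stage $l-1$ to stage $l$, apply Lemma 4.2 with error $\gamma$ to the owners and requests of stage $l$. Coordinate $l$ numbers the copies. Owners of depth less than $l$ have the same density in every copy.

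For a leg of type (c) where $\omega$ has depth less than $l$, let $A$ and $B$ be the two sums. Every other request holds within each single copy, so we put all its owners in $A$. In both cases the hypothesis of Lemma 4.2 follows from the requests of stage $l-1$.

The number of requests at stage $l$ is bounded in terms of the template bounds and $n_{l+1},\dots,n_k$. Each request involves mass $O(1)$. So we can choose $n_k,n_{k-1},\dots,n_1$ in this order, each large enough for Lemma 4.2.

Let $M$ be the largest size needed for any template. Choose $\theta$ so small that the additions at stage 0 total at most $\gamma$. Stage $k$ then gives the weightings, and we use the same $h_0$ for all templates. If $k=0$, we instead apply Lemma 4.2 once, to identical copies. □

We use the product Ramsey theorem [11] in the following form. For all $k$, $r$ and $M'$ there is an $M''$ such that every $r$-colouring of $\binom{[M'']}{2}^k$ is constant on some product $\binom{I_1}2\times\dots\times\binom{I_k}2$ with all $|I_j|=M'$.

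**Lemma 5.4** *For a suitable $\beta$ with $1/\beta$ bounded, one can discard further leaves of measure at most $D\gamma$ so that the following holds. Every alive node $v$ has a template $\tau_v$ with an $M$-realization at $v$, and the children of $\tau_v$ are exactly the templates of the alive children of $v$.*

*Proof.* Let $M_D=M$. Let $M_{k-1}$ be large enough for the product Ramsey theorem to yield sets of size $M_k$, when the colours are whole tables $\chi$.

We proceed by height $k$. Each alive node $v$ of height $k$ receives a template and a *random* $M_k$-realization that uses only regular leaves. We maintain that the leaf in each position has distribution at most $K_k\mu_v$, with $K_k$ bounded. For leaves, $K_0=1$.

Let $v$ have height $k\ge1$. Group its alive children by template. Discard all groups whose subtrees have total $\mu_v$-measure below $\gamma/t$. This loses measure at most $\gamma$ per height. Suppose $v$ is still alive.

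For each remaining group and each $i\in[M_{k-1}]$, independently draw a child in the group, with probability proportional to its measure, and then draw its realization. The leaf in each position has distribution at most $(tK_{k-1}/\gamma)\mu_v$. Positions with different first indices are independent.

So any one pair of such positions has colour "bad" at $v$ with probability at most $(tK_{k-1}/\gamma)^2\beta$. The number of pairs is bounded. For small $\beta$, no pair is bad with probability at least $1/2$.

In that event, colour each pair $\mathbf i<\mathbf i'$ of index vectors by the table of the colours of $(p[\mathbf i],q[\mathbf i'])$ at $v$. Restrict all coordinates to a monochromatic product. Restriction preserves the conditions at lower nodes, so we obtain an $M_k$-realization of some template.

Let $\tau_v$ be the most likely such template, and condition on obtaining it. This event has probability at least $1/(2t)$. So $K_k=2t^2K_{k-1}/\gamma$ suffices. □

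### 5.4 The Hubbing.

**Theorem 5.1** *For all $D$ and $\varepsilon_0>0$ there is a computable $h$ such that, under the assumptions of this section, some $h$-hubbing $z$ satisfies*

$$E_{a\sim\mu}\sum_{u\succeq a}\big(\|z_u\|-\|y_u\|\big)_+\le\varepsilon_0 .$$

*Proof.* For alive nodes $u\preceq v$, the templates along the path from $v$ to $u$ identify a node $\omega(u,v)$ of $\tau_v$. For each alive hose $u$, set

$$z_u=\sum_{v\succeq u}z^v_{\omega(u,v)}.$$

By (4) and Lemma 5.3(a), $\|z_u\|\le\|y_u\|+k_u+O(\gamma)$.

For small $\gamma$, the leaf $o$ has not been discarded, since $\mu(o)\ge1/2$. The bag of node $u$, and of the hose above it, contains the ports and the points of the weightings $z^v$ for all alive $v$ with $v\succeq u$ or $v\succeq o$. The bag of a leaf also contains its location. Bags have bounded size and grow downwards. A point is a single hub from the node where it first appears on down.

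Let $a\ne b$ be compatible alive leaves with lowest common ancestor $w$. The table of $\tau_w$ gives an itinerary for the pair $(\omega(a,w),\omega(b,w))$. Read its port names as ports of $a$, $b$ and their actual ancestors.

A private leg on the side of $a$ is handled by a leaf of the realization that has the same label as $a$. So the leg is listed in the label of $a$. By Lemma 5.3(b), the hoses from $a$ up to its layer join its ports. The same holds for $b$. By Lemma 5.3(c), the hoses of $\mathcal T[a,b]$ join the ports of each shared leg. Hence condition 4 holds for $a$ and $b$.

Finally, let $a$ be a discarded leaf. Its hose buys a unit link to the location of $o$. It also buys a copy of $z_u$ for each alive hose $u$ with $u\succeq a$ or $u\succeq o$. The link has length at most $2D$, so the total cost is $O(1)$. All other hoses that are not alive buy nothing.

Two discarded leaves are now connected through $o$. An alive leaf $b$ is connected to $o$ by hoses above $b$ or above $o$. Each of these hoses either lies in $\mathcal T[a,b]$ or was copied by $a$. So $b$ is connected to $a$ as well.

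The discarded leaves have measure $O(\gamma)$. With Lemma 5.2, the expectation in the theorem is therefore $O(\gamma)$. Choose $\gamma$ accordingly. Only finitely many values of $\delta$ can occur, so one $h$ works for all of them. □

## 6. General Demand Trees.

Consider an $\alpha$-balanced instance with witness $T$, and let $\varepsilon\le1$. Root $\mathcal T$ at an internal node. For an internal node $v$, let $C_v$ be the total capacity of the hoses to its children.

Start from an optimal cover and process the internal non-root nodes bottom-up. Whenever $c_v\ge C_v/(1+\varepsilon)$, add $y_v$ to the density of each current child of $v$, and contract hose $v$.

The result is a cover, because a path through hose $v$ uses one of the child hoses. No density moves twice, so the new cost $Y$ is at most $(1+\varepsilon)OPT$. The matrix $T$ stays feasible. A hubbing of the contracted tree extends to the original tree at the same cost, by copying bags. So we may assume

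$$c_v<C_v/(1+\varepsilon)\quad\text{for all internal non-root }v.\tag{7}$$

For a leaf $a$, choose a partner $a'$ with probability proportional to $T_{aa'}$. Let $\lambda_a$ be the expected value of $\sum_{e\in\mathcal T[a,a']}\|y_e\|$. Going upwards, define

$$\Lambda_u=\|y_u\|+\lambda_u,\qquad \lambda_v=\frac1{C_v}\sum_{u\text{ child of }v}c_u\Lambda_u .$$

Put $S=\sum_{v\text{ internal}}C_v\lambda_v=\sum_{u\ne\rm root}c_u\Lambda_u$.

**Lemma 6.1** $S\le6\alpha Y/\varepsilon$.

*Proof.* By balance and the feasibility of $T$,

$$\sum_{a\text{ leaf}}c_a\lambda_a\le2\alpha\sum_{\{a,a'\}}T_{aa'}\sum_{e\in\mathcal T[a,a']}\|y_e\|\le2\alpha Y.$$

With (7), this gives $S\le Y+2\alpha Y+S/(1+\varepsilon)$. Rearranging proves the lemma. □

The number $\lambda_v$ is an average over a leaf below $v$ and its partner. So each internal node $v$ has a leaf $t_v$ below it, and a leaf $t_v'$ compatible with $t_v$, such that

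$$g_v=\sum_{e\in\mathcal T[v,t_v]\cup\mathcal T[t_v,t'_v]}y_e$$

has mass at most $\lambda_v$. Every terminal equals, or is compatible with, one of $t_v$ and $t_v'$. These two leaves play the part of the two hubs in [12, Lemma 3.4].

To *cut* a hose $e$ at an internal end $v$, we do the following.

- Detach $e$ from $v$, let it end in a new leaf, and add $g_v$ to its density.
- Attach to $v$ a new pendant hose, a *stub*, with capacity $c_e$ and density $g_v$.

Both new leaves have both roles and the location of $t_v$. The cost rises by at most $2c_e\lambda_v$. We call the trees that result from a set of cuts *blocks*.

**Lemma 6.2** *The densities form a cover of each block. Conversely, $h$-hubbings of the blocks combine into an $O(h)$-hubbing of $\mathcal T$ of at most the same total cost.*

*Proof.* Take two leaves of a block. If both are original, their path is unchanged.

Suppose one is an original leaf $a$ and the other comes from a cut at $v$. Their path in the block carries $g_v$ and all densities of $\mathcal T[a,v]$. These dominate the densities on the original paths between any two of $a,t_v,t'_v$. So they join $a$ to one of $t_v,t_v'$, and they join those two to each other.

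If the leaves come from cuts at $v$ and $v'$, their path carries $g_v$, $g_{v'}$ and the densities of $\mathcal T[v,v']$. The same argument applies with $a=t_{v'}$.

For the converse, identify the two new leaves of each cut, and identify their designated hubs. New leaves are compatible with every terminal, so each compatible pair is connected block by block. Each original hose has become a series of at most three hoses of the same capacity. Merge each series by uniting its bags and adding its weightings. □

**Theorem 6.1** *For all $\alpha\ge1$ and $\varepsilon>0$ there is a computable $h=h(\alpha,\varepsilon)$ such that every $\alpha$-balanced instance of tVPN has an $h$-hubbing of cost at most $(1+\varepsilon)OPT$.*

*Proof.* Let $D=\lceil72\alpha/\varepsilon^2\rceil$, and let $j$ be a residue modulo $D$. For a hose $u$ with upper end $p$:

(i) cut it at $p$ if the depth of $u$ is congruent to $j$;

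(ii) cut it at $p$ if $\Lambda_u>D\lambda_p$;

(iii) cut it at $u$ if $u$ is internal and $c_u<C_u/D$.

We have $\sum_u c_u\lambda_{p}=S$. So for the best $j$, rule (i) costs at most $2S/D$. Rules (ii) and (iii) also cost at most $2S/D$ each, by the two expressions for $S$.

A block with a single hose is served by one link, at no extra cost. Root every other block at its highest original node $r$. The hose or stub that leads upwards from $r$ now ends in a leaf $o$ with both roles. If $r$ is the root of $\mathcal T$, we add such a stub, with density $g_r$ and capacity $C_r$, and remove it afterwards.

Let $\ell_r$ be the larger of $\lambda_r$ and the mass on the hose of $o$. The block has the following properties.

- By (i), its depth is at most $D$.
- By (ii), all its densities have mass at most $D^D\ell_r$.
- By (iii), its leaves have total capacity at most $D^DC_r$.
- By (7), each hose has capacity at most the total capacity of the leaves below it.

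If the hose of $o$ is a stub, then $C_r\ell_r=C_r\lambda_r$. Otherwise hose $r$ was cut only at its upper end $p$. Then $C_r\le Dc_r$, and so $C_r\ell_r\le Dc_r(\Lambda_r+\lambda_p)$. Summing over the blocks,

$$\sum_rC_r\ell_r\le3DS.\tag{8}$$

If $\ell_r=0$, all locations in the block coincide and one hub suffices. Otherwise, subdivide the leaf hoses so that all leaves have depth $D$. The new hoses keep the capacity and have zero density. Scale $G$ by $1/(D^D\ell_r)$.

Let $\mu$ put half of its mass on $o$, and spread the other half in proportion to the leaf capacities. Apply Theorem 5.1 with $\varepsilon_0=D^{-2D-2}$. Then undo the scaling and the subdivision.

By the last property above, the cost of the block increases by at most

$$\sum_{a\text{ leaf}}c_a\sum_{u\succeq a}\big(\|z_u\|-\|y_u\|\big)_+\le2D^DC_r\cdot D^D\ell_r\cdot\varepsilon_0 .$$

By (8), these increases total at most $6S/D$. Lemmas 6.1 and 6.2 now give a hubbing of cost at most

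$$Y+12S/D\le(1+\varepsilon)Y\le(1+\varepsilon)^2OPT.$$

Its parameter $h$ depends only on $D$. Rescaling $\varepsilon$ completes the proof. □

Lemma 2.2, Lemma 3.1 and Theorem 6.1 give our main result.

**Theorem 6.2** *For every fixed $\alpha\ge1$ and $\varepsilon>0$, Algorithm 1 is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for $\alpha$-balanced tVPN.*

With Lemma 2.1 we obtain two consequences.

**Corollary 6.1** *Symmetric tVPN admits a PTAS, for arbitrary demand trees and capacities.*

**Corollary 6.2** *For every fixed $\alpha$, asymmetric VPN with $\mathcal S\le\mathcal R\le\alpha\mathcal S$ admits a PTAS. In particular, balanced VPN does.*

**Remark 6.1** The exponent $h(\alpha,\varepsilon)$ comes from iterated Ramsey arguments, so the scheme is not practical. We do not know how fast $h$ must grow. Our model also has one capacity per hose, shared by both directions. Separate bounds on the traffic entering and leaving an internal group are not covered.

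## Appendix A. Omitted Proof.

*Proof of Lemma 4.1.* Suppose there is a counterexample for every $N$.

**Passing to a limit.** On $[m]\times[0,1]$, consider the pseudometrics

$$d_N\big((\pi,s),(\pi',s')\big)=\min\big\{m+1,\ d(x^\pi_{\lfloor sN\rfloor},x^{\pi'}_{\lfloor s'N\rfloor})\big\}.$$

By (1) and a diagonal argument, a subsequence converges uniformly. We may assume that each $L_\pi$ converges too. After identifying points at distance zero, the limit is a compact metric space covered by $L_\pi$-Lipschitz curves $\gamma_\pi:[0,1]\to X$.

The image of $\gamma_\pi$ contains an arc $K_\pi$ between its ends, of length at most $m$. If the ends coincide, $K_\pi$ is a point. Write $\mathcal H^1$ for length measure.

**A finite graph in the limit.** We build a finite graph $\Gamma$ whose edges are subarcs of the $K_\pi$ and meet only at endpoints. For each $\pi$, it will contain a path $Q'_\pi$ between the ends of $K_\pi$ with

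$$\mathcal H^1(Q'_\pi\setminus K_\pi)\le\varepsilon/4.$$

We add the arcs one at a time. Let $\Gamma$ be the current graph and $K$ the next arc. Since $\Gamma$ has finite length, there is an $\eta>0$ with

$$\mathcal H^1\{x\in\Gamma:0<d(x,K)\le\eta\}\le\varepsilon/4.$$

A finite graph is uniformly locally path connected. So there is an $\eta'>0$ such that any two points of $\Gamma$ at distance at most $\eta'$ are connected in $\Gamma$ by a path of diameter at most $\eta$.

Only finitely many components of $K\setminus\Gamma$ are longer than $\eta'$ or contain an end of $K$. Add their closures to $\Gamma$, and make the ends of $K$ vertices.

The rest of $K$ consists of finitely many closed subarcs. Each can be traversed by a finite chain of points of $K$ on the old graph, with steps of at most $\eta'$. Replace each step by a path in the old graph of diameter at most $\eta$. The resulting walk leaves $K$ only inside the set displayed above. Any simple path in it between the ends of $K$ serves as $Q'_\pi$.

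**Returning to finite $N$.** In the interior of each edge $e$ of $\Gamma$, choose a closed subarc $e^\circ$ so that $\sum_e\mathcal H^1(e\setminus e^\circ)\le\varepsilon/4$. These subarcs have pairwise distances at least $3\zeta$, for some $\zeta>0$.

Write each vertex of $\Gamma$ as some $\gamma_\pi(s)$, and represent it in the $N$-th example by $x^\pi_{\lfloor sN\rfloor}$. Each edge $e$ then becomes a link, whose length has limit at most $\mathcal H^1(e)$. Let $\Phi(\pi,t)$ be this link if $d(\gamma_\pi(t/N),e^\circ)<\zeta$. By uniform convergence, (a) holds for large $N$.

The set $\{s:d(\gamma_\pi(s),e^\circ)<\zeta\}$ is open and contains $\gamma_\pi^{-1}(e^\circ)$. Since $\gamma_\pi$ is $L_\pi$-Lipschitz,

$$\liminf_N\ \frac{L_\pi}N\,|\{t:\Phi(\pi,t)=e\}|\ \ge\ \mathcal H^1(e^\circ\cap K_\pi).$$

Take the links of $Q'_\pi$, and join their two ends to $x_0^\pi$ and $x_N^\pi$ by links of vanishing length. Let $Q_\pi$ be a simple path in this walk. The sum in (b) has limit superior at most

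$$\sum_{e\in Q'_\pi}\big(\mathcal H^1(e)-\mathcal H^1(e^\circ\cap K_\pi)\big)\le\varepsilon/2.$$

So (b) also holds for large $N$ in the subsequence, a contradiction.

Finally, for given $m$, $N$ and rational $\varepsilon$, the assertion of the lemma is a first-order statement about finitely many real numbers. It is decidable by Tarski's theorem, so a valid $N$ can be found by search. □
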